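# Inscribed polyhedra with almost optimally few faces for approximating Nash equilibria of aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based Nash equilibrium seeking reduces to quadratic programming once every feasible set is replaced by an inscribed polyhedron, that is, one whose vertices lie on the boundary of the set. The classical estimates count the vertices of this polyhedron, but the quadratic program has one constraint per facet. We prove that every convex body of unit diameter in $\mathbb R^n$ has an inscribed polyhedron within Hausdorff distance $\delta$ that has $O(\delta^{-(n-1)/2}\log^{2n+1}(1/\delta))$ faces of all dimensions. The exponent $(n-1)/2$ is optimal, no smoothness is assumed, and one sequence of boundary points serves all accuracies. The exponent previously available for general bodies was about $n^2/4$, and we show that a quadratic exponent is unavoidable if the vertices must be extreme points. The proof rests on a new $L^2$ estimate for the sections of an arbitrary convex function. As a consequence, we determine up to logarithms how many linear constraints a player needs for an $\epsilon$-Nash equilibrium.

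**Index Terms.** $\epsilon$-Nash equilibrium; Inscribed polyhedron; Combinatorial complexity; Maximal function; Aggregative game.

## I. Introduction

In an aggregative game, the cost of each player depends on its own action and on an average over all players. Distributed algorithms for finding a Nash equilibrium (NE) usually combine an estimate of this average with a projection onto each local feasible set [2], [3].

To simplify the projection, Xu, Chen, Qi and Hong [1] replaced each feasible set, offline, by an inscribed polyhedron. Their analysis uses the Bronshtein–Ivanov theorem [4], by which $O(\delta^{-(n-1)/2})$ vertices suffice for Hausdorff error $\delta$. However, the size of the resulting quadratic program is the number of *facets*. For $n\le 3$ the two counts are comparable. For $n\ge4$ and general convex bodies, the only published estimate we know for inscribed polyhedra comes from the upper bound theorem [5], and it is $O(\delta^{-(n-1)\lfloor n/2\rfloor/2})$.

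Controlling vertices and facets together is an old problem. Dudley [6] obtained the optimal number of facets for circumscribed polyhedra, without controlling the vertices. For smooth bodies, [7] and [8] obtained optimal orders for further face numbers, while [9] recently studied the ball. For general bodies, [10] noted that both counts can be made small if convexity is given up. Then Arya, da Fonseca and Mount [11] constructed convex approximations with $O((\delta^{-1}\log\delta^{-1})^{(n-1)/2})$ faces in total, and Arya, Arya, da Fonseca and Mount [12] removed the logarithm.

The last two papers are the closest earlier work. They place the vertices in layers at different depths *inside* the body, so that a large cap cannot reach the vertices belonging to many small caps. Their polyhedra are therefore not inscribed, and this mechanism is lost when all vertices lie on the boundary.

This paper asks whether staying on the boundary changes the exponent. Its main contributions are the following.

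- We prove that it does not. Every convex body has a sequence of boundary points whose first $s$ terms span a polyhedron with $s$ faces and error $s^{-2/(n-1)}$, both up to logarithmic factors (Theorem 1).
- We prove an $L^2$ bound for the overlap of sections of a convex function, with no regularity or doubling assumption (Lemma 4). It takes the place of the layers of [11], [12].
- We show that non-extreme boundary points are essential. Polyhedra spanned by extreme points, and the Bronshtein–Ivanov polyhedra, can need $\delta^{-\lfloor (n-1)^2/8\rfloor/2}$ facets (Theorem 2).
- We deduce that $\epsilon^{-(n-1)/2}$ constraints per player are necessary, and up to logarithms sufficient, for an $\epsilon$-NE in the scheme of [1] (Theorem 3).

Section II fixes notation and the game model. Section III contains the approximation theorems, and Section IV applies them to the distributed algorithm. Section V concludes. The lemmas are proved in the appendices.

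## II. Aggregative game model

### A. Notations and preliminaries

Throughout, $n\ge2$ and $d=n-1$. We write $X\lesssim Y$ or $X=O(Y)$ if $X\le CY$ with $C$ depending only on $n$, and we put $\ell(x)=\log(\mathrm e+x)$. The Euclidean norm is $\|\cdot\|$, the $L^2$ norm is $\|\cdot\|_2$, the closed unit ball is $\mathbf B$, and the volume of $S\subseteq\mathbb R^d$ is $|S|$.

A convex body $\Omega$ is a compact convex set with nonempty interior. Its support function is $g_\Omega$, and $H$ is the Hausdorff metric. An *inscribed polyhedron* of $\Omega$ is the convex hull of finitely many points of $\partial\Omega$. The total number of faces of a bounded polyhedron $\mathcal D$ is $\operatorname{fc}(\mathcal D)$.

We use John's ellipsoid theorem and three further known facts.

**Lemma 1.**

1. A bounded polyhedron in $\mathbb R^n$ with $k$ vertices has $O(k^{\lfloor n/2\rfloor})$ faces [5].
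2. If bounded polyhedra $\mathcal D_r$ converge to a polyhedron $\mathcal D$ in the Hausdorff metric, then $\operatorname{fc}(\mathcal D)\le\liminf\operatorname{fc}(\mathcal D_r)$ [13].
3. There is $K=K(n)$ such that $s\ge2$ independent samples from any probability measure $\nu$ on $\mathbb R^n$ have the following property with probability at least $1-s^{-2}$. Every intersection $R$ of two halfspaces contains at most $2s\nu(R)+K\log s$ samples, and it contains at least one if $\nu(R)\ge K(\log s)/s$. This follows from the relative Vapnik–Chervonenkis inequalities [14, Section 5].

### B. Problem formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbb R^n$ to minimize
$$J_i(x_i,\boldsymbol x_{-i})=f_i(x_i,\mathcal Q(\boldsymbol x)),\qquad \mathcal Q(\boldsymbol x)=\frac1N\sum_{j=1}^N q_j(x_j).$$
Let $U_i(x_i,\zeta_i)$ denote $\nabla_{x_i}J_i$ with the aggregate replaced by an estimate $\zeta_i$.

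**Definition 1.** A feasible profile $\boldsymbol x^*$ is an $\epsilon$-NE if $J_i(\boldsymbol x^*)\le J_i(x_i,\boldsymbol x^*_{-i})+\epsilon$ for all $i$ and all $x_i\in\Omega_i$.

We adopt the setting of [1], with full-dimensional feasible sets.

**Assumption 1.** Each $\Omega_i$ is a convex body of diameter at most $\Delta$. Each $J_i$ is $\varsigma$-Lipschitz on $\prod_j\Omega_j$. The maps $J_i$ and $q_i$ are continuously differentiable in $x_i$, the maps $U_i$ and $q_i$ are Lipschitz, and the pseudo-gradient is strongly monotone. The communication digraph is strongly connected and weight-balanced.

The *approximate game* replaces $\Omega_i$ by an inscribed polyhedron $\mathcal D^i=\{x:B^ix\le b^i\}$. It has a unique NE [1, Lemma 3]. We want this NE to be an $\epsilon$-NE of the original game while $B^i$ has as few rows as possible.

## III. Problem approximation

We will sample the vertices from a measure on $\partial\Omega$. Each facet then cuts off a cap of small measure. If every enlarged cap weighs little more than its central part, a packing argument counts the faces. This is the principle behind economic cap coverings [15] and the witness–collector method [16]. Surface measure gives too little weight to corners, and the difficulty is to add weight there while keeping this property.

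We first describe caps analytically. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, with conjugate $\varphi^*$, and put
$$\Phi(x,\xi)=\varphi(x)+\varphi^*(\xi)-\langle x,\xi\rangle\ge0,\qquad S(\xi,h)=\{x:\Phi(x,\xi)\le h\}.$$
If $h>0$ and $S=S(\xi,h)$ is nonempty and bounded, we call $S$ a *section* with slope $\xi$ and height $h$. We write $S^\lambda=S(\xi,\lambda h)$.

By John's theorem, there are a point $c$ and a Euclidean norm $\|\cdot\|_S$ such that
$$\{\|x-c\|_S\le2\}\subseteq S\subseteq\{\|x-c\|_S\le2d\}.$$
With $\|\cdot\|_S^*$ the dual norm, define the *core* and the *dual core* of $S$ by
$$E(S)=\{x:\|x-c\|_S<1\},\qquad Y(S)=\{\eta:\|\eta-\xi\|_S^*\le h/(8d)\}.$$
Up to translation and scaling these are polar ellipsoids, so
$$|E(S)|\gtrsim|S|,\qquad |S|\,|Y(S)|\gtrsim h^d. \tag{1}$$

Put $A=20d$. The next lemma restates familiar properties of caps and their polars, as in [12], [15]. It is proved in Appendix A.

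**Lemma 2.** Let $S=S(\xi,h)$ be a section and let $\lambda\ge1$.

1. $S^\lambda\subseteq x_0+\lambda(S-x_0)$ for some $x_0\in S$. In particular, $|S^\lambda|\le\lambda^d|S|$.
2. If $\eta\in Y(S)$, then $\varphi^*(\eta)<\infty$, $S\subseteq S(\eta,3h)$, and $S(\eta,\lambda h)\subseteq S^{2\lambda+1}$.
3. Every finite family of sections has a subfamily $S_1,\dots,S_r$ with disjoint cores such that each member $T$ of the family satisfies $T^\lambda\subseteq S_j^{A\lambda}$ for some $j$.

The analytic input is the following inequality. Its proof, in Appendix B, uses analytic continuation in the manner of Stein [17].

**Lemma 3.** Let $X,Y\subseteq\mathbb R^d$ be bounded and measurable. Let $\alpha,\beta$ be real measurable functions such that $\Psi(x,\xi)=\alpha(x)+\beta(\xi)-\langle x,\xi\rangle\ge0$ on $X\times Y$. Then, for $h>0$ and $f\in L^2(X)$,
$$\int_Y\Big|\int_X \mathrm e^{-\Psi(x,\xi)/h}f(x)\,dx\Big|^2d\xi\le(2\pi h)^d\|f\|_2^2 .$$

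Sections with disjoint cores can overlap heavily. For $\varphi(x)=\|x\|$, for example, every section contains the origin. The covering theory of Caffarelli and Gutiérrez [18] excludes such behavior by a doubling hypothesis on the Monge–Ampère measure. The next lemma, proved in Appendix C, needs no such hypothesis and puts no restriction on the heights.

**Lemma 4.** Let $T_1,\dots,T_m\subseteq R\mathbf B$ be sections of a convex function on $\mathbb R^d$. Suppose that $|T_j|\le a$ and that the $T_j$ contain pairwise disjoint sets of volume at least $\theta a$, where $\theta>0$. Then
$$\sum_{j=1}^m\Big(\int_{T_j}|f|\Big)^2\le C(d,\theta,R)\,a\,\ell(1/a)^3\,\|f\|_2^2 .$$

Now let $\mathbf B\subseteq\Omega\subseteq n\mathbf B$, and let $\gamma$ be the gauge of $\Omega$. Let $\sigma$ be spherical measure, carried radially to $\partial\Omega$. For a unit vector $u$ and $0<t\le1/2$, define the cap
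$$C(u,t)=\{y\in\partial\Omega:\langle u,y\rangle\ge(1-t)g_\Omega(u)\}.$$

Fix a $1/(4n)$-net of the unit sphere with $O(1)$ elements. Each element $e$ gives a *chart*
$$y\mapsto x=\frac{y}{\langle e,y\rangle}-e,$$
which maps $\{y\in\partial\Omega:\langle e,y\rangle>0\}$ bijectively onto $e^\perp\cong\mathbb R^d$. We identify sets and functions under this map. The function
$$\varphi_e(x)=\gamma(x+e)=1/\langle e,y\rangle$$
is convex and $1$-Lipschitz. Each of its sections has the form $\{\varphi_e(x)\le\langle b,x+e\rangle\}$, so it is the trace on $\partial\Omega$ of the two halfspaces $\langle e,y\rangle>0$ and $\langle b,y\rangle\ge1$. Call a section *admissible* if it lies in $4n\mathbf B$ in its chart.

If $\|u-e\|\le1/(4n)$, then $1/4\le\langle e,y\rangle\le n$ on $C(u,t)$. Moreover,
$$\frac{\langle u,x+e\rangle}{(1-t)g_\Omega(u)}-\varphi_e(x)=\varphi_e(x)\Big(\frac{\langle u,y\rangle}{(1-t)g_\Omega(u)}-1\Big).$$
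The last bracket is nonnegative exactly on the cap, and its maximum is $t/(1-t)$. Hence
$$C(u,t)\text{ is an admissible section of }\varphi_e\text{ with height in }[t/n,\,8t]. \tag{2}$$

The sampling measure is constructed in Appendix D, from Lemmas 3 and 4 and the iteration of Rubio de Francia [19].

**Lemma 5.** If $\mathbf B\subseteq\Omega\subseteq n\mathbf B$, then there is a probability measure $\nu\ll\sigma$ such that

1. $\nu(C(u,t))\gtrsim t^{d/2}/\ell(1/t)$ for all $u$ and all $0<t\le1/2$;
2. $\nu(S^A)\lesssim\ell(1/\nu(S))^3\,\nu(E(S))$ for every admissible section $S$.

We can now prove the main result.

**Theorem 1.** *For every convex body $\Omega\subseteq\mathbb R^n$ there are points $w_1,w_2,\ldots\in\partial\Omega$ such that $\mathcal D_s=\operatorname{conv}\{w_1,\dots,w_s\}$ satisfies, for all $s\ge2$,*
$$H(\mathcal D_s,\Omega)\lesssim\operatorname{diam}(\Omega)\Big(\frac{\log^2s}{s}\Big)^{2/(n-1)},\qquad \operatorname{fc}(\mathcal D_s)\lesssim s\log^{2n-1}s .$$
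*In particular, for $0<\delta\le1/2$ there is an inscribed polyhedron $\mathcal D$ with*
$$H(\mathcal D,\Omega)\le\delta\operatorname{diam}(\Omega),\qquad \operatorname{fc}(\mathcal D)\lesssim\delta^{-(n-1)/2}\log^{2n+1}(1/\delta). \tag{3}$$

**Proof.** After an affine map, $\mathbf B\subseteq\Omega\subseteq n\mathbf B$. Put $t_s=C_0(s^{-1}\log^2s)^{2/d}$ with $C_0=C_0(n)$ large. The claims are trivial for bounded $s$, so we consider only $s$ with $t_s\le1/2$. We prove the face bound together with
$$(1-t_s)\Omega\subseteq\mathcal D_s. \tag{4}$$
This inclusion gives the distance bound in the original coordinates.

Suppose first that $\Omega$ is strictly convex, and sample the $w_i$ independently from the measure $\nu$ of Lemma 5. Since $\sum_{s\ge2}s^{-2}<1$, we can fix an outcome for which Lemma 1(3) holds for every $s\ge2$. Put $\mu=K(\log s)/s$. By Lemma 5(1) and the choice of $C_0$, every cap $C(u,t_s)$ has measure at least $\mu$. Each therefore contains one of $w_1,\dots,w_s$, which proves (4).

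Let $G$ be a facet of $\mathcal D_s$ with outer unit normal $u$. The function $t\mapsto\nu(C(u,t))$ is continuous, because boundaries of sections are null sets. By strict convexity it tends to zero with $t$. Choose $t\le t_s$ with $\nu(C(u,t))=\mu$. This cap contains a sample. Since $G$ maximizes $\langle u,\cdot\rangle$ over $\mathcal D_s$, the cap contains every vertex of $G$. By (2), it is an admissible section $S_G$ in some chart.

Fix a chart and apply Lemma 2(3) to the sections $S_G$ assigned to it. We obtain sections $S_1,\dots,S_r$ of measure $\mu$, with disjoint cores, such that every $S_G$ lies in some $S_j^A$. Let $k_j$ be the number of samples in $S_j^A$. Since $\nu(S_j^A)\ge\mu$, Lemmas 1(3) and 5(2) give
$$k_j\le3s\,\nu(S_j^A)\lesssim s\log^3s\cdot\nu(E(S_j)).$$
The cores are disjoint and have measure at most $\mu$, so
$$\max_jk_j\lesssim\log^4s,\qquad\sum_jk_j\lesssim s\log^3s .$$

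A face of $\mathcal D_s$ whose vertices lie in $S_j^A$ is also a face of the convex hull of the $k_j$ samples there. By Lemma 1(1), the facets assigned to this chart have in total
$$O\Big(\sum_jk_j^{\lfloor n/2\rfloor}\Big)\lesssim s(\log s)^{3+4(\lfloor n/2\rfloor-1)}\lesssim s\log^{2n-1}s$$
faces. Summing over the $O(1)$ charts proves the face bound.

For general $\Omega$, apply this to the strictly convex bodies with gauges $(1-1/r)\gamma+\|\cdot\|/r$. They lie between $\mathbf B$ and $n\mathbf B$ and converge to $\Omega$ as $r\to\infty$. Along a diagonal subsequence, each $w_i$ converges to a point of $\partial\Omega$. Inclusion (4) passes to the limit, and so does the face bound by Lemma 1(2).

Finally, (3) follows by taking $s=\lceil C_1\delta^{-d/2}\log^2(1/\delta)\rceil$ with $C_1=C_1(n)$ large. $\square$

**Remark 1.** For $n\ge4$, (3) shows that $p$ faces suffice for relative error $O(p^{-2/(n-1)}\log^6p)$. Applying (4) to the polar body gives (3) also for *circumscribed* polyhedra, all of whose facets touch $\Omega$.

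Two constructions of inscribed polyhedra are standard. The one in [4] projects a net of an enclosing sphere onto $\Omega$. The one recalled in [1, Section III] repeatedly adds a support point, which is normally an extreme point. Neither can give (3) in high dimensions.

**Theorem 2.** *Let $n\ge4$ and $e_n=\frac12\lfloor(n-1)^2/8\rfloor$. For every sufficiently small $\delta>0$ there is a convex body $\Omega\subseteq\frac32\mathbf B$ such that each of the following polyhedra has $\gtrsim\delta^{-e_n}$ facets:*

1. *every $\mathcal D$ spanned by extreme points of $\Omega$ with $H(\mathcal D,\Omega)\le\delta$;*
2. *the convex hull of the projections onto $\Omega$ of any $\sqrt\delta$-net of the sphere of radius $2$.*

**Proof.** Choose positive integers $k,r$ with $k+2r=n-1$ and $kr$ maximal, so that $kr=2e_n$. Take $m\gtrsim\delta^{-k/2}$ unit vectors $y_i\in\mathbb R^{k+1}$ at mutual distances at least $4\sqrt\delta$. For distinct $t_i\in[0,1]$ and small $\tau>0$, append the coordinates of the moment curve:
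$$v_i=(y_i,\tau t_i,\tau t_i^2,\dots,\tau t_i^{2r}).$$

Let $I$ be any set of $r$ indices. As for cyclic polytopes, the polynomial $\prod_{i\in I}(t-t_i)^2$ defines an affine function that vanishes at the $v_i$ with $i\in I$ and is positive at the other points. These $r$ points are affinely independent, so they still span a face after a small perturbation. Perturb the $v_i$ into general position and let $\Omega$ be their convex hull. It is simplicial, so it has at least $\binom mr/\binom nr\gtrsim\delta^{-e_n}$ facets.

It remains to see that both polyhedra equal $\Omega$ when each $v_i$ is close enough to $\bar y_i=(y_i,0)$. Since $\langle y_i,y_j\rangle\le1-8\delta$ for $j\ne i$, the point $v_i$ is at distance more than $\delta$ from the hull of the others. This settles the first case.

For the second, the net contains a point $z$ with $\|z-2\bar y_i\|\le\sqrt\delta$. With $b=\|y_j-y_i\|\ge4\sqrt\delta$,
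$$\langle z-\bar y_i,\bar y_j-\bar y_i\rangle\le-b^2/2+\sqrt\delta\,b\le-4\delta .$$
Hence $\langle z-v_i,v_j-v_i\rangle<0$ for all $j\ne i$, and $z$ projects to $v_i$. $\square$

The exponent $e_n$ exceeds $(n-1)/2$ for all $n\ge10$. For large $n$ it is about a quarter of the exponent given by the upper bound theorem.

## IV. Distributed algorithm

Each player can choose its polyhedron from its own feasible set alone. The dynamics of [1] are then
$$\dot x_i=\Pi_{\mathcal D^i}\big(x_i-\beta_1U_i(x_i,\zeta_i)\big)-x_i,\qquad \dot\phi_i=\beta_2\sum_ja_{ij}(\zeta_j-\zeta_i),\qquad\zeta_i=\phi_i+q_i(x_i).$$
Here $a_{ij}$ are the network weights, $x_i(0)\in\mathcal D^i$, and $\phi_i(0)=0$. For small $\beta_1>0$ and large $\beta_2$, the actions converge exponentially to the NE of the approximate game [1, Lemma 7]. The projection $\Pi_{\mathcal D^i}$ is a quadratic program with one constraint per row of $B^i$, and the next theorem determines its size.

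**Theorem 3.** *Let Assumption 1 hold.*

1. *For $0<\epsilon\le\varsigma\Delta/2$ there are inscribed polyhedra $\mathcal D^i$, each depending only on $\Omega_i$ and $\epsilon/(\varsigma\Delta)$, such that the NE of the approximate game is an $\epsilon$-NE and each $B^i$ has*
$$O\big((\varsigma\Delta/\epsilon)^{(n-1)/2}\log^{2n+1}(\varsigma\Delta/\epsilon)\big)\ \text{rows}.$$
2. *Conversely, let $\epsilon$ be small. Suppose that a polyhedron $\mathcal D\subseteq\Omega$ yields an $\epsilon$-NE for all games with $\Omega_i=\Omega$ and $J_i=\frac12\|x_i-z\|^2$, where $\operatorname{dist}(z,\Omega)=1$. If $\Omega=\mathbf B$, then $\mathcal D$ has $\gtrsim\epsilon^{-(n-1)/2}$ facets. If $\Omega$ is the body of Theorem 2 with $\delta=\epsilon$ and $\mathcal D$ is spanned by extreme points, then it has $\gtrsim\epsilon^{-e_n}$ facets.*

**Proof.** For the first part, apply (3) with $\delta=\epsilon/(\varsigma\Delta)$, and let $\boldsymbol x^*$ be the NE of the approximate game. For $x_i\in\Omega_i$,
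$$J_i(\boldsymbol x^*)\le J_i(\Pi_{\mathcal D^i}(x_i),\boldsymbol x^*_{-i})\le J_i(x_i,\boldsymbol x^*_{-i})+\epsilon .$$

For the second part, put $\delta'=H(\mathcal D,\Omega)$. Choose a unit vector $u$ with $g_\Omega(u)-g_{\mathcal D}(u)=\delta'$, and a point $w\in\Omega$ with $\langle u,w\rangle=g_\Omega(u)$. For $z=w+u$, the cost is $1/2$ at $w$ and at least $(1+\delta')^2/2$ on $\mathcal D$. Hence $\delta'\le\epsilon$, and Theorem 2 gives the last claim.

If $\Omega=\mathbf B$, then $(1-\epsilon)\mathbf B\subseteq\mathcal D\subseteq\mathbf B$. The closed spherical caps cut off by the facet hyperplanes cover the unit sphere, and each has measure $O(\epsilon^{(n-1)/2})$. This gives the remaining bound. $\square$

**Remark 2.** The estimate of $\epsilon$ in [1, Theorem 2] is of the order of the square root of the Hausdorff distance. With the upper bound theorem, it guarantees $O(\epsilon^{-(n-1)\lfloor n/2\rfloor})$ rows. The elementary argument above removes a factor $2$ from this exponent, and Theorem 1 removes the factor $\lfloor n/2\rfloor$.

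## V. Conclusion

In every fixed dimension, inscribed polyhedra approximate arbitrary convex bodies with the optimal exponent $(n-1)/2$ in the total number of faces. Restricting the vertices to extreme points raises the exponent to order $n^2$. These results give the exponent of the number of constraints needed for an $\epsilon$-NE by offline inscribed approximation.

Two questions remain. We do not know whether the logarithm in (3) can be removed, as it can when interior vertices are allowed [12]. Also, Theorem 1 is an existence result, and we give no bound on the time needed to construct the sampling measure.

## Appendix A. Proof of Lemma 2

1) The convex function $\Phi(\cdot,\xi)$ has infimum zero, attained at some $x_0\in S$. If $x\in S^\lambda$, convexity gives $x_0+(x-x_0)/\lambda\in S$. In particular,
$$\|x-x_0\|_S\le4d\lambda\quad\text{on }S^\lambda. \tag{5}$$

2) By (5), $|\langle\eta-\xi,x-x_0\rangle|\le\frac12(h+\Phi(x,\xi))$ for every $x$. So the function $\psi(x)=\Phi(x,\xi)-\langle\eta-\xi,x-x_0\rangle$ has infimum in $[-h/2,0]$. Since $\Phi(\cdot,\eta)=\psi-\inf\psi$,
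$$\tfrac12(\Phi(x,\xi)-h)\le\Phi(x,\eta)\le\tfrac32\Phi(x,\xi)+h .$$
All three claims follow.

3) Go through the family in order of decreasing height, and keep a section if its core misses the cores already kept. Each $T=S(\xi',h')$ then has a kept section $S=S(\xi,h)$ with $h\ge h'$ and a point $z\in E(S)\cap E(T)$.

The affine function $g=\Phi(\cdot,\xi)-\Phi(\cdot,\xi')+h'$ is nonnegative on $T$, and $g(z)\le2h$. Since $T$ contains the $\|\cdot\|_T$-unit ball about $z$, the slope of $g$ has dual norm at most $2h$. For $x\in T^\lambda$, (5) gives $\|x-z\|_T\le8d\lambda$. Therefore
$$\Phi(x,\xi)\le g(x)+\lambda h'\le2h+16d\lambda h+\lambda h\le A\lambda h.\qquad\square$$

## Appendix B. Proof of Lemma 3

For $g\in L^2(Y)$ and $\operatorname{Re}z\ge0$, put
$$G(z)=z^{d/2}\int_Y\int_X\mathrm e^{-z\Psi(x,\xi)}f(x)g(\xi)\,dx\,d\xi .$$
The functions $f,g$ are integrable and $\Psi\ge0$. So $G$ is continuous on the closed half-plane, holomorphic inside, and of at most polynomial growth.

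For $z=\mathrm i\omega$ with real $\omega\ne0$, the kernel is
$$\mathrm e^{-\mathrm i\omega\alpha(x)}\,\mathrm e^{-\mathrm i\omega\beta(\xi)}\,\mathrm e^{\mathrm i\omega\langle x,\xi\rangle}.$$
The first two factors have modulus one. By Plancherel's theorem, the double integral has modulus at most $(2\pi/|\omega|)^{d/2}\|f\|_2\|g\|_2$.

Thus $|G|\le(2\pi)^{d/2}\|f\|_2\|g\|_2$ on the imaginary axis. The Phragmén–Lindelöf principle extends this bound to the half-plane. Taking $z=1/h$ and the supremum over $\|g\|_2=1$ proves the lemma. $\square$

## Appendix C. Proof of Lemma 4

We may assume $R=1$ and $f\ge0$. In this appendix, constants may also depend on $\theta$. Write $T_j=S(\xi_j,h_j)$ and $Y_j=Y(T_j)$. By (1), $|Y_j|\gtrsim h_j^d/a$. The disjointness hypothesis gives $m\lesssim1/a$, and also:

**(P)** A set of volume $O(a)$ contains $O(1)$ of the sections $T_j$.

We use Lemma 3 in the following way. Suppose that sets $X_j\subseteq X$ and $Y_j'\subseteq Y$ satisfy $\Psi\lesssim h$ on $X_j\times Y_j'$ and $|Y_j'|\gtrsim h^d/a$, and that each point lies in $O(1)$ of the $Y_j'$. On $Y_j'$, the inner integral in Lemma 3 is $\gtrsim\int_{X_j}f$. Hence
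$$\sum_j\Big(\int_{X_j}f\Big)^2\lesssim a\|f\|_2^2 . \tag{6}$$

**Step 1: sections of comparable height.** We claim that (6) holds with $X_j=T_j$ when the sum is restricted to $h\le h_j\le2h$.

Take $\Psi=\Phi$ and $Y_j'=Y_j$. By Lemma 2(2), $\Phi\le6h$ on $T_j\times Y_j$. If $\eta\in Y_i\cap Y_j$, the same lemma gives $T_j\subseteq S(\eta,6h_i)\subseteq T_i^{13}$. By (P), the sets $Y_j$ have bounded overlap, which proves the claim.

**Step 2: functions supported where $\varphi$ is almost affine.** Let $\tau>0$ and let $Z=S(\xi_0,\tau)\cap\mathbf B$ be nonempty. We claim that (6) holds with $X_j=T_j\cap Z$ when the sum runs over *all* $j$ with $h_j\ge\tau$.

Subtracting an affine function from $\varphi$ only translates the slopes. So we may assume $\varphi=\Phi(\cdot,\xi_0)$, and then $\varphi\ge0$ everywhere and $\varphi\le\tau$ on $Z$. Discard the indices with $X_j=\emptyset$, and take
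$$\Psi(x,v)=g_Z(v)-\langle x,v\rangle,\qquad X=Z,\qquad Y_j'=Y_j/h_j,\qquad h=1 .$$
Then $|Y_j'|\gtrsim1/a$. For $v\in Y_j'$, the function
$$b_j(x)=\frac{\varphi(x)-\Phi(x,h_jv)}{h_j}$$
is affine with slope $v$. It is at most $1$ on $Z$, and it is at least $-3$ on $T_j$ by Lemma 2(2). Hence $\Psi\le4$ on $X_j\times Y_j'$, and $\max_Zb_j\in[-3,1]$.

To bound the overlap, fix $v$, and let $i$ have the largest height among the indices with $v\in Y_i'$. For any other such index $j$, the functions $b_i$ and $b_j$ have the same slope, so $b_j\le b_i+4$. On $T_j$ we have $b_j+3\ge0$, and therefore
$$\varphi\le h_j(b_j+3)\le h_i(b_i+7).$$
This says that $T_j\subseteq S(h_iv,7h_i)\subseteq T_i^{15}$. By (P) the overlap is bounded, which proves the claim.

Now split the heights in $[\tau/\Lambda,\tau]$ into dyadic classes and combine Steps 1 and 2. For $\Lambda\ge1$ and $f$ supported in $S(\xi_0,\tau)$, we obtain
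$$\sum_{j:\,h_j\ge\tau/\Lambda}\Big(\int_{T_j}f\Big)^2\lesssim a\,\ell(\Lambda)\|f\|_2^2 . \tag{7}$$

**Step 3: a forest of slopes.** Call an ordered pair $(i,j)$ *close* if $h_j\le h_i$ and $|T_i\cap T_j|\ge a^2$. For a close pair, the convex set $T_i\cap T_j\subseteq\mathbf B$ contains a ball of radius $\gtrsim a^2$, by John's theorem. On this ball the affine function $\Phi(\cdot,\xi_i)-\Phi(\cdot,\xi_j)$ has absolute value at most $h_i$. Hence
$$\|\xi_i-\xi_j\|\le\Lambda h_i,\qquad\text{where }\Lambda=1+C/a^2 .$$

Let $Q_j$ be the half-open dyadic cube that contains $\xi_j$ and has side in $[\Lambda h_j,2\Lambda h_j)$. Its *neighbors* are the $3^d$ dyadic cubes of the same size that equal or adjoin it. If $(i,j)$ is close, then $Q_j$ lies in a neighbor of $Q_i$. Under inclusion, the neighbors of all the $Q_j$ form a forest with $O(1/a)$ nodes.

Take a centroid decomposition of this forest. That is, from each tree delete a node that leaves components of at most half the size, and repeat on the components. Let $\mathcal F_V$ be the component from which the node $V$ is deleted. Each node lies in $O(\ell(1/a))$ of the sets $\mathcal F_V$. If $Q\subseteq Q'$ are nodes, then the first deleted node $V$ on the path between them satisfies $Q\subseteq V\subseteq Q'$ and $Q,Q'\in\mathcal F_V$. Define
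$$\mathcal U_V=\{i:\text{some neighbor of }Q_i\text{ belongs to }\mathcal F_V\text{ and contains }V\},$$
$$\mathcal W_V=\{j:Q_j\in\mathcal F_V,\ Q_j\subseteq V\}.$$
Every close pair lies in some $\mathcal U_V\times\mathcal W_V$. Every index lies in $O(\ell(1/a))$ of the sets $\mathcal U_V$ and $\mathcal W_V$.

Let $V$ have side $r$, and let $j,j_0\in\mathcal W_V$. The affine function $\Phi(\cdot,\xi_{j_0})-\Phi(\cdot,\xi_j)$ has slope of norm at most $\sqrt d\,r$. It is nonpositive at a zero of $\Phi(\cdot,\xi_{j_0})$, and that zero lies in $\mathbf B$. Since $h_j\le r$, it follows that $T_j\subseteq S(\xi_{j_0},3dr)$. Also, $h_i\ge r/(2\Lambda)$ for $i\in\mathcal U_V$. By (7), every $f\ge0$ supported in $\bigcup_{j\in\mathcal W_V}T_j$ therefore satisfies
$$\sum_{i\in\mathcal U_V}\Big(\int_{T_i}f\Big)^2\lesssim a\,\ell(1/a)\|f\|_2^2 . \tag{8}$$

**Step 4: bounding the best constant.** Let $\Gamma<\infty$ be the least number such that
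$$\Big\|\sum_jc_j\mathbf 1_{T_j}\Big\|_2^2\le\Gamma a\|c\|^2\qquad\text{for all }c\in[0,\infty)^m .$$
The left side is at most $2\sum_{h_j\le h_i}c_ic_j|T_i\cap T_j|$. The pairs that are not close contribute at most $2ma^2\|c\|^2\lesssim a\|c\|^2$.

Put $f_V=\sum_{j\in\mathcal W_V}c_j\mathbf 1_{T_j}$, so that $\|f_V\|_2^2\le\Gamma a\|c_{\mathcal W_V}\|^2$. By (8) and the Cauchy–Schwarz inequality, the close pairs contribute at most
$$2\sum_V\sum_{i\in\mathcal U_V}c_i\int_{T_i}f_V\lesssim a\sqrt{\Gamma\,\ell(1/a)}\sum_V\|c_{\mathcal U_V}\|\,\|c_{\mathcal W_V}\|\lesssim a\sqrt\Gamma\,\ell(1/a)^{3/2}\|c\|^2 .$$
Thus $\Gamma\lesssim1+\sqrt\Gamma\,\ell(1/a)^{3/2}$, and so $\Gamma\lesssim\ell(1/a)^3$.

Finally, take $c_j=\int_{T_j}f$. Then $\|c\|^2=\int f\sum_jc_j\mathbf 1_{T_j}\le\sqrt{\Gamma a}\,\|f\|_2\|c\|$, which proves the lemma. $\square$

## Appendix D. Proof of Lemma 5

By Lemma 2(1), every section used below lies in a ball of radius $O(1)$ about the origin of its chart. On such a ball, $\sigma$ and Lebesgue measure are comparable.

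**Step 1: a maximal operator.** For $f\in L^2(\sigma)$, define
$$Mf(y)=\sup_{S:\ y\in E(S)}\ \frac{1}{\ell(1/|S|)^3\,|S|}\int_{S^A}|f|\,dx .$$
The supremum is over the admissible sections of all charts, and an empty supremum is zero. We claim that $\|Mf\|_2\le b\|f\|_2$ for some $b=b(n)$.

Cores are open, so the supremum can be taken over a countable family. By monotone convergence, it suffices to treat finite families. Fix a chart and an integer $k$, and let $M_kf$ be the supremum over the members with $2^{-k-1}<|S|\le2^{-k}$. Lemma 2(3) gives members $S_j$ with disjoint cores such that each $S^A$ in this class lies in some $T_j=S_j^{A^2}$. Therefore
$$M_kf\lesssim\frac{2^k}{\ell(2^k)^3}\max_j\Big(\mathbf 1_{T_j}\int_{T_j}|f|\Big).$$
The $T_j$ satisfy the hypotheses of Lemma 4 with $a=A^{2d}2^{-k}$ and $\theta\gtrsim1$. Hence $\|M_kf\|_2^2\lesssim\ell(2^k)^{-3}\|f\|_2^2$. Admissible sections have volume $O(1)$, so $k$ is bounded below. Summing over $k$ and over the charts proves the claim.

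**Step 2: a weight that sees every cap.** In the chart $e$, for integers $j\ge-2$ and $\|x\|\le4n$, put
$$f_{e,j}(x)=2^{jd/2}\int_{\operatorname{dom}\varphi_e^*}\mathrm e^{-2^j\Phi(x,\eta)}\,d\eta,$$
and extend this function by zero. Since $\varphi_e$ is $1$-Lipschitz, $\operatorname{dom}\varphi_e^*\subseteq\mathbf B$. Lemma 3, with the two variables exchanged, gives $\|f_{e,j}\|_2\lesssim1$. Thus
$$f_0=1+\sup_{e,j}\frac{f_{e,j}}{j+3}\qquad\text{satisfies}\qquad\|f_0\|_2\lesssim1 .$$

Let $S$ be an admissible section with height $h\in(2^{-j-1},2^{-j}]$. Since $\Phi\le3h$ on $S\times Y(S)$, (1) gives
$$\int_Sf_{e,j}\gtrsim2^{jd/2}|S|\,|Y(S)|\gtrsim h^{d/2}.$$
By (2), it follows that
$$\int_{C(u,t)}f_0\,d\sigma\gtrsim t^{d/2}/\ell(1/t). \tag{9}$$

**Step 3: iteration.** Put $\rho=\sum_{r\ge0}(2b)^{-r}M^rf_0$. Then $\rho\ge f_0\ge1$ and $\|\rho\|_2\le2\|f_0\|_2\lesssim1$. Since $M$ is countably subadditive, $M\rho\le2b\rho$.

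Let $\nu$ be $\rho\,d\sigma$, normalized to have mass one. The normalizing constant is bounded above and below in terms of $n$, so (9) gives part 1 of the lemma.

For an admissible section $S$, integrate $M\rho\le2b\rho$ over $E(S)$ and use (1). This gives
$$\nu(S^A)\lesssim\ell(1/|S|)^3\,\nu(E(S)).$$
By the Cauchy–Schwarz inequality, $\nu(S)\lesssim|S|^{1/2}$. Hence $\ell(1/|S|)\lesssim\ell(1/\nu(S))$, and part 2 follows. $\square$

## References

[1] G. Xu, G. Chen, H. Qi, and Y. Hong, "Efficient algorithm for approximating Nash equilibrium of distributed aggregative games," arXiv:2108.12142, 2021.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, 2016.

[3] S. Liang, P. Yi, and Y. Hong, "Distributed Nash equilibrium seeking for aggregative games with coupled constraints," *Automatica*, vol. 85, 2017.

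[4] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, 1975.

[5] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[6] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[7] K. Böröczky, Jr., "Polytopal approximation bounding the number of $k$-faces," *Journal of Approximation Theory*, vol. 102, 2000.

[8] R. V. Efremov and G. K. Kamenev, "Optimal growth order of the number of vertices and facets in the class of Hausdorff methods for polyhedral approximation of convex bodies," *Computational Mathematics and Mathematical Physics*, vol. 51, 2011.

[9] S. Hoehner, C. Schütt, and E. M. Werner, "Dual volume approximation of the Euclidean ball by polytopes with a fixed number of $k$-faces," arXiv:2608.02554, 2026.

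[10] K. L. Clarkson, "Building triangulations using $\epsilon$-nets," in *Proc. ACM Symposium on Theory of Computing*, 2006.

[11] S. Arya, G. D. da Fonseca, and D. M. Mount, "On the combinatorial complexity of approximating polytopes," *Discrete & Computational Geometry*, vol. 58, 2017.

[12] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," *ACM Transactions on Algorithms*, vol. 18, 2022; arXiv:1910.14459.

[13] H. G. Eggleston, B. Grünbaum, and V. Klee, "Some semicontinuity theorems for convex polytopes and cell-complexes," *Commentarii Mathematici Helvetici*, vol. 39, 1964.

[14] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, 2005.

[15] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

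[16] O. Devillers, M. Glisse, and X. Goaoc, "Complexity analysis of random geometric structures made simpler," in *Proc. Symposium on Computational Geometry*, 2013.

[17] E. M. Stein, "Interpolation of linear operators," *Transactions of the American Mathematical Society*, vol. 83, 1956.

[18] L. A. Caffarelli and C. E. Gutiérrez, "Real analysis related to the Monge–Ampère equation," *Transactions of the American Mathematical Society*, vol. 348, 1996.

[19] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *American Journal of Mathematics*, vol. 106, 1984.
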